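# A short proof of the support theorem for central moment kernel distributions

Claude

*Autonomous unpublished manuscript*

**The unbiased kernel of the $k$th central moment, $k\ge3$, is bounded by explicit multiples of the $k$th power of the range of its arguments. These sharp bounds are the content of Lee's support theorem. Here, the theorem is proved by writing the kernel as an alternating sum of probabilities, each controlled by one observation about uniform order statistics. For any continuous distribution, the kernel distribution is a mixture of components concentrated on the stated intervals. The components fill these intervals when the parent distribution is supported on an interval, as unimodal distributions are. Location invariance follows along the way.**

central moments | U-statistics | kernel distribution | order statistics

Halmos (1946) and Hoeffding (1948) founded the theory of symmetric unbiased estimation (1, 2), and Heffernan (1997) gave the kernel $\psi_k$ for the $k$th central moment (3). Serfling (1984) studied estimators that replace the average of the kernel values by another $L$-statistic (4). Lee (2023) used this construction to estimate moments robustly (5). The main structural result of that paper, its Theorem B.2, decomposes the distribution of $\psi_k$ into components indexed by the smallest and largest arguments. It states that, for $k\geq 3$, a component whose extreme arguments differ by $R$ has support

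$$
J_R=\left(-\binom{k}{r}^{-1}R^k,\ \frac1k R^k\right),\qquad r=\frac{3+(-1)^k}{2}.
$$

Thus $r=1$ for odd $k$ and $r=2$ for even $k$.

The only earlier argument known to me is that of (5), which reappears in Li (2024) (6). It invokes Lagrange multipliers to pass to samples with two distinct values, and evaluates $\psi_k$ on these by a case-by-case summation of coefficients. The first step leaves the other boundary configurations unexamined (see the remark in Subsection B). A second long cancellation is used for location invariance, Theorem B.3 of (5).

The purpose of this paper is to prove both theorems without optimization or binomial summation identities. No result of (5, 6) is used. The only outside facts needed are two textbook properties of order statistics, stated where they are applied.

> **Significance Statement.** Robust estimators of higher moments can be built by trimming the values of a polynomial kernel, so the range of that polynomial matters. Reading the polynomial as a signed sum of probabilities gives the range for all orders $k\ge3$ at once. It also explains why the endpoints are reciprocals of binomial coefficients.

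## Background and Main Results

### A. An integral form of the kernel

Let $e_j^{(i)}$ be the $j$th elementary symmetric polynomial in the variables $x_1,\dots,x_k$ other than $x_i$. Heffernan's kernel is the symmetric polynomial

$$
\psi_k(x)=\sum_{j=0}^{k-2}\frac{(-1)^j}{k-j}\sum_{i=1}^k x_i^{k-j}e_j^{(i)}+(-1)^{k-1}(k-1)\,x_1\cdots x_k. \qquad [1]
$$

(The index range printed in (5) is too narrow. Formula [1] is the kernel used in its proofs and printed in (6).) Put

$$
P(t)=\prod_{l=1}^k(t-x_l),\qquad P_i(t)=\prod_{l\ne i}(t-x_l).
$$

**Theorem A.1.** *For $k\ge2$ and all real $x_1,\dots,x_k,c$,*

$$
\psi_k(x)=P(c)+\sum_{i=1}^k\int_c^{x_i}P_i(t)\,dt. \qquad [2]
$$

*Consequently, $\psi_k(\lambda x_1+\mu,\dots,\lambda x_k+\mu)=\lambda^k\psi_k(x)$ for all real $\lambda,\mu$.*

*Proof.* Since $P'=\sum_iP_i$, the right side of [2] does not depend on $c$. Take $c=0$ and integrate $P_i(t)=\sum_{j=0}^{k-1}(-1)^je_j^{(i)}t^{k-1-j}$ term by term. The terms with $j\le k-2$ give the double sum in [1]. Those with $j=k-1$ give $(-1)^{k-1}k\,x_1\cdots x_k$, and adding $P(0)=(-1)^kx_1\cdots x_k$ yields the last term of [1]. For the consequence, apply $t\mapsto\lambda t+\mu$ to the $x_i$, to $c$, and to the variable of integration. □

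*Remark.* Location invariance can also be deduced from Halmos's uniqueness theorem for symmetric unbiased estimators (1). The advantage of [2] is that it leads to the range as well.

### B. The range of the kernel

In 1966, Lubell proved Sperner's theorem by attaching disjoint events of probability $\binom km^{-1}$ to the $m$-element members of an antichain (7). Inequality [4] below is an argument of the same kind.

**Theorem B.1.** *Let $k\ge3$ and $a<b$. The set of values of $\psi_k$ on $a=x_1<\dots<x_k=b$ is exactly $J_{b-a}$. If ties are allowed, it is the closure of $J_{b-a}$.*

*Proof.* By Theorem A.1, assume $0=x_1\le\dots\le x_k=1$. Let $U_1,\dots,U_k$ be independent and uniform on $(0,1)$, with order statistics $U_{(1)}<\dots<U_{(k)}$. For $1\le m\le k-1$, define the events

$$
E_m=\Big\{\max_{l\le m}U_l<\min_{l>m}U_l\Big\},\qquad
A_m=E_m\cap\{U_l>x_l\text{ for }l\le m,\ \ U_l<x_l\text{ for }l>m\}.
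$$

*The kernel is an alternating sum.* On $A_m$, the smallest of $U_{m+1},\dots,U_k$ lies in $(x_m,x_{m+1})$. Fix $i>m$ and condition on $U_i=t$ in this interval. Then $A_m$ occurs, with $U_i$ as that smallest value, exactly when every other $U_l$ lies between $x_l$ and $t$. This has probability $\prod_{l\ne i}|t-x_l|=(-1)^{k-m-1}P_i(t)$. So [2], with $c=x_1=0$, gives

$$
\psi_k(x)=\sum_{m=1}^{k-1}\sum_{i>m}\int_{x_m}^{x_{m+1}}P_i(t)\,dt=\sum_{m=1}^{k-1}(-1)^{k-m-1}\Pr(A_m). \qquad [3]
$$

*The order statistics determine $m$.* Let $M$ be the largest $n$ with $U_{(n)}>x_n$, which exists because $x_1=0$. On $A_m$, we have $U_{(m)}\ge U_m>x_m$. Also, for each $n>m$, all of $U_1,\dots,U_n$ lie below $x_n$, so $U_{(n)}<x_n$. Hence $A_m\subseteq E_m\cap\{M=m\}$. The ranks of the $U_l$ form a uniform random permutation independent of the order statistics (8). Therefore $E_m$ has probability $\binom km^{-1}$ and is independent of $M$, and

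$$
\Pr(A_m)\le\binom km^{-1}\Pr(M=m). \qquad [4]
$$

*The bounds.* Among the indices $m$ carrying a plus sign in [3], $\binom km$ is smallest at $m=k-1$. Among those carrying a minus sign, it is smallest at $m=r$. Discard the terms of one sign and apply [4]. Since $\sum_m\Pr(M=m)\le1$,

$$
-\binom kr^{-1}\le\psi_k(x)\le\frac1k .
$$

If the $x_i$ are distinct, every $\Pr(A_m)$ is positive by its integral expression. Both signs occur in [3] because $k\ge3$, so both inequalities are then strict.

*Sharpness.* If $x$ consists of $m$ zeros followed by $k-m$ ones, only the $m$th term of [3] survives, and $A_m=E_m$. Thus $\psi_k(x)=(-1)^{k-m-1}\binom km^{-1}$, and the choices $m=r$ and $m=k-1$ attain the two bounds. These two points are limits of strictly ordered points, which form a convex set. The intermediate value theorem supplies every value in between. □

*Remark.* The boundary configurations omitted in (5, 6) do contain critical points. By Theorem A.1 and symmetry, $\psi_4(0,s,s,1)$ is unchanged by $s\mapsto1-s$. Hence both partial derivatives of $\psi_4(0,x_2,x_3,1)$ vanish at $x_2=x_3=\frac12$. The proof above does not need to locate such points.

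### C. The kernel distribution

In (5), the support of a component is identified with the range of $\psi_k$ under the ordering constraints, which Theorem B.1 determines. The next theorem gives the mixture and shows that its components also have this support in the measure-theoretic sense.

**Theorem C.1.** *Let $k\ge3$, let $X_1,\dots,X_k$ be independent with a continuous distribution function $F$, and let $\Xi_k$ be the law of $\psi_k(X_1,\dots,X_k)$. Then $\Xi_k$ is a mixture, over the values $(a,b)$ of $(X_{(1)},X_{(k)})$, of laws $\xi_{a,b}$ with $\xi_{a,b}(J_{b-a})=1$. If the support of $F$ is an interval, in particular if $F$ is unimodal, the closed support of $\xi_{a,b}$ is exactly the closure of $J_{b-a}$. The same statements hold, with $J_{-\Delta}$, for the components $\xi_\Delta$ obtained by conditioning only on $\Delta=X_{(1)}-X_{(k)}$.*

*Proof.* Almost surely, the extremes $a<b$ lie in the support of $F$ and satisfy $F(a)<F(b)$. Given these extremes, the remaining observations are distributed, up to order, as independent draws $Y_2,\dots,Y_{k-1}$ from $F$ conditioned on $(a,b)$ (8). Since $\psi_k$ is symmetric, $\Xi_k$ is the mixture of the laws $\xi_{a,b}$ of $\psi_k(a,Y_2,\dots,Y_{k-1},b)$. Ties have probability zero, so Theorem B.1 gives $\xi_{a,b}(J_{b-a})=1$.

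If the support of $F$ is an interval, every nonempty open subset of $(a,b)^{k-2}$ has positive probability. By Theorem B.1 and continuity, the preimage of any open set meeting $J_{b-a}$ is such a subset. So every such open set has positive $\xi_{a,b}$-mass. Finally, $\xi_\Delta$ is an average of laws $\xi_{a,b}$ with $a-b=\Delta$, and both properties are preserved by averaging. □

*Remark.* The interval assumption holds in the unimodal setting of (5), and it cannot simply be dropped. Indeed, $\psi_3(0,s,1)=\frac13-\frac s2-\frac{s^2}2+\frac{s^3}3$ is strictly decreasing on $[0,1]$. A gap in the support of $F$ between $a$ and $b$ therefore leaves a gap in the support of $\xi_{a,b}$.

## Discussion

Theorems B.1 and C.1 give Lee's support theorem in full, and Theorem A.1 gives his invariance theorem. The other assertions of (5), including the approximate unimodality of $\Xi_k$ and the performance of the estimators, are not addressed here.

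The proof also shows why samples with two values are extremal. By [3] and [4], the kernel of any sample with extremes $0$ and $1$ is a combination of the two-valued results $(-1)^{k-m-1}\binom km^{-1}$. The weights $\binom km\Pr(A_m)$ are nonnegative and sum to at most one. The values at two-valued samples were first computed in (5), and the probabilistic device has its precedent in (7). I am not aware of an earlier occurrence of the representations [2] and [3], or of the bound [4].
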